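# Stable convergence of the modified Fletcher–Reeves method to strict saddle points

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhang, Zhou and Li proved that their modified Fletcher–Reeves (MFR) method with an Armijo-type line search is globally convergent on nonconvex problems. We show that a random starting point and short steps do not turn this into a second-order guarantee. For the standard Armijo line search we construct a coercive, separable $C^\infty$ function of two variables on which the method converges to a strict saddle point from an open set of starting points. The Lipschitz constant of the gradient is arbitrarily small, and the Hessian at the saddle point is singular. For the Armijo-type line search with parameters $\delta_1+\delta_2<1$ we obtain the same behaviour with a nonseparable $C^2$ function. If $\delta_1+\delta_2\le 1/25$, a $C^2$ function of four variables, with gradient Lipschitz constant below 2, attracts the method to a nondegenerate saddle point. None of these runs ever backtracks, and their convergence survives small changes of the function away from the saddle point.

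**Mathematics Subject Classification** 90C30 · 65K05

## 1 Introduction

We study the problem

$$\min f(x),\qquad x\in R^n,$$

where $f$ has a continuous gradient $g$. A conjugate gradient method takes steps $x_{k+1}=x_k+\alpha_kd_k$. With $g_k=g(x_k)$, the MFR method of Zhang, Zhou and Li [16] uses $d_0=-g_0$ and

$$d_k=-\theta_kg_k+\beta_kd_{k-1},\qquad \theta_k=\frac{d_{k-1}^T(g_k-g_{k-1})}{\|g_{k-1}\|^2},\qquad \beta_k=\frac{\|g_k\|^2}{\|g_{k-1}\|^2}.\tag{1.1}$$

Replacing $\theta_k$ by 1 gives the Fletcher–Reeves (FR) method [7]. Zoutendijk [17] proved its convergence for exact line searches and Al-Baali [1] for strong Wolfe line searches. Das Gupta et al. [5] obtained worst-case bounds on strongly convex functions.

The factor $\theta_k$ makes $g_k^Td_k=-\|g_k\|^2$ an identity, so that a backtracking line search suffices. Theorem 3.3 of [16] states that $\liminf\|g_k\|=0$ when the initial level set is bounded and $g$ is Lipschitz continuous near it. It does not say which stationary points can be limits.

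A stationary point is a *strict saddle point* if the Hessian there has a negative eigenvalue. Lee et al. [10] showed that if $f\in C^2$ and $g$ has Lipschitz constant $L$, then steepest descent with a constant step $\alpha<1/L$ converges to such points only from a null set. O'Neill and Wright [13] gave a related result for the heavy-ball method. Muşat and Boumal [12] gave one for steepest descent with a stabilized Armijo search and a generic initial step.

Exceptions are known. An exceptional step length can collapse an open set onto a stable manifold [12,15], and avoidance can fail for functions that are not $C^2$ [6]. We know of no earlier study of this question for the MFR method.

The MFR method has a special feature. Since its line search imposes no curvature condition, $\theta_k$ can be negative. The method can then climb towards a ridge while $f$ still decreases. In this paper we show that this makes strict saddle points attracting, however small $\alpha L$ is. Our three examples are as follows, where $\delta_1,\delta_2$ are the line search parameters in (2.1).

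| Result | Parameters | Function | $L$ | Hessian at the saddle point |
|---|---|---|---|---|
| Theorem 3.4 | $\delta_2=0$ | $C^\infty$, separable, $n=2$ | arbitrarily small | singular |
| Theorem 4.3 | $\delta_1+\delta_2<1$ | $C^2$, $n=2$ | arbitrarily small | singular |
| Theorem 4.4 | $\delta_1+\delta_2\le1/25$ | $C^2$, $n=4$ | below 2 | nonsingular |

The first row covers the variant called "mfra" in the experiments of [16]. The other two cover "mfr2", for which $\delta_1=10^{-3}$ and $\delta_2=10^{-8}$. All three functions satisfy the assumptions of [16].

We prescribe iterates first and interpolate afterwards, as Powell [14] and Dai [4] did. Section 4 also adapts two ideas from smooth dynamics: changing derivatives along an orbit (Franks [8]), and mixing expanding with contracting directions to create a sink (Mañé [11], Bonatti et al. [2]). The effect of the alternating sign of $\theta_k$ resembles Kapitza's stabilization of the inverted pendulum [9].

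Section 2 states the algorithm and defines the kind of attraction we prove. Section 3 treats the standard Armijo line search, and Sect. 4 the Armijo-type line search.

## 2 Algorithm

**Algorithm 1** (MFR method [16])

**Step 0** Fix $\delta_1,\rho\in(0,1)$, $\delta_2\ge0$ and $x_0\in R^n$. Set $k=0$.

**Step 1** Stop if $g_k=0$. Otherwise form $d_k$ as in (1.1), with $d_0=-g_0$.

**Step 2** Let $\alpha_k$ be the first number $\alpha$ among $1,\rho,\rho^2,\dots$ such that

$$f(x_k+\alpha d_k)\le f(x_k)+\delta_1\alpha g_k^Td_k-\delta_2\alpha^2\|d_k\|^2.\tag{2.1}$$

**Step 3** Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one and return to Step 1.

The theorem of [16] assumes $\delta_2>0$. The choice $\delta_2=0$ is the standard Armijo line search. Multiplying $f$ by $\alpha$ multiplies the directions by $\alpha$, so a small $L$ with unit steps is equivalent to a short constant step.

Put $u_k=d_k/\|g_k\|^2$ and $u_{-1}=0$. By induction, (1.1) becomes

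$$u_k=u_{k-1}-\theta_k\frac{g_k}{\|g_k\|^2},\qquad\theta_k=1+g_k^Tu_{k-1},\qquad g_k^Tu_k=-1.\tag{2.2}$$

This is a rescaling of the projected form of such directions used by Cheng [3]. We call $(x_k,u_{k-1})$ the *state* of the method.

**Definition 2.1** A point $x^*$ *traps* Algorithm 1 if the run from some starting point $x_0$ is infinite and has the following properties.

1. At every iteration, (2.1) holds strictly for $\alpha=1$.
2. For each open neighbourhood $\mathcal V$ of $x^*$ there is an index $K$ such that, from every state close enough to $(x_K,u_{K-1})$, the method takes only unit steps, stays in $\mathcal V$ and converges to $x^*$.

By property 1, the first $K$ iterations depend continuously on $x_0$ and on the values of $f$ and $g$. Hence all starting points near $x_0$ lead to $x^*$. This remains true if we add to $f$ any sufficiently $C^1$-small function that vanishes on $\mathcal V$.

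A strict saddle point of a $C^2$ function never traps steepest descent with a constant step, because the points whose orbits stay near it form a null set [12, Theorem 5]. Trapping is therefore a different phenomenon from the collapse in [12,15].

The next lemma shows that a trapping strict saddle point cannot occur for a quadratic function, even though $\theta_k$ may be negative there.

**Lemma 2.2** *Let $f(x,y)=\varphi(x)-\psi(y)$, where $\varphi$ and $\psi$ are convex $C^1$ functions of two groups of variables. Apply (1.1) with arbitrary positive step lengths. If $\nabla\psi(y_0)\ne0$, then no iterate and no accumulation point is stationary.*

*Proof* Split $u_k=(u_k',u_k'')$ and put $X_k=\nabla\varphi(x_k)^Tu_k'$ and $Y_k=\nabla\psi(y_k)^Tu_k''$. Then $X_k-Y_k=-1$ and $Y_0>0$. Monotonicity of the two gradients and (2.2) give

$$Y_{k+1}\ge Y_k+\theta_{k+1}\frac{\|\nabla\psi(y_{k+1})\|^2}{\|g_{k+1}\|^2},\qquad X_{k+1}\ge X_k-\theta_{k+1}\frac{\|\nabla\varphi(x_{k+1})\|^2}{\|g_{k+1}\|^2}.$$

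Whatever the sign of $\theta_{k+1}$, one of these inequalities yields $Y_{k+1}\ge Y_k$. Therefore $\psi(y_{k+1})\ge\psi(y_k)+\alpha_k\|g_k\|^2Y_k>\psi(y_k)$. At a stationary point $y$ minimizes $\psi$, so $\psi(y)<\psi(y_0)$ there. ∎

For $b>0$ we fix a $C^\infty$ function $h_b$ such that $h_b(y)=-by^2/2$ on $[-1,1]$, $|h_b''|\le b$ everywhere, and $h_b(y)\to+\infty$ as $|y|\to\infty$. Its purpose is to make the level sets bounded.

## 3 Trapping with the standard Armijo line search

In this section $\delta_2=0$ and $f(x,y)=F(x)+h_b(y)$ with $x,y\in R$. All iterates will satisfy $x>0$ and $0<y<1$. The constants in $O(\cdot)$ depend only on $b$.

The run consists of stages. In each stage a rise of $F'$ throws the iterate back to the ridge $y=0$, after which it drifts away again. Four values of $F''$ per stage are chosen so that perturbations die out.

Write $G=F'(x)$, $p=by$ and $g=(G,-p)$. By (2.2) we may write $u_k=(-U,Y/p)$ with $Y=1-UG$. The triple $(x,p,U)$ depends continuously on the state. A unit step maps it to

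$$\begin{aligned}x^+&=x-(G^2+p^2)U,\qquad p^+=p+b(G^2+p^2)Y/p,\\ U^+&=U+\frac{(1-UG^+-p^+Y/p)\,G^+}{(G^+)^2+(p^+)^2}.\end{aligned}\tag{3.1}$$

With $z=G/p$ and $\Theta=(1+z^2)Y$, these formulas give

$$p^+=(1+b\Theta)p,\qquad\Theta^+=1-UG^++z^+G^+Y/p.\tag{3.2}$$

A *plateau* is an interval on which $F'$ is a positive constant. On a plateau, (3.2) reduces to

$$z_{i+1}=\frac{z_i}{1+b\Theta_i},\qquad\Theta_{i+1}=\Theta_i\frac{1+z_iz_{i+1}}{1+z_i^2},\qquad Y_i=\frac{\Theta_i}{1+z_i^2}.\tag{3.3}$$

**Lemma 3.1** *Let $z_0,\Theta_0>0$ in (3.3). Then $Y_i<Y_{i+1}<\Theta_{i+1}<\Theta_i$. The sequences $Y_i$ and $\Theta_i$ have a common limit $\Psi(z_0,\Theta_0)$, and they converge locally uniformly together with their derivatives with respect to $(z_0,\Theta_0)$. There is $z_*>0$ with $\partial_z\Psi(z_*,1/2)\ne0$.*

*Proof* The inequalities follow from $0<z_{i+1}<z_i$. They give $z_i\le z_0(1+bY_0)^{-i}$, so the common limit $\Psi>0$ exists.

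For complex $(z,\Theta)$ with $|z|\le1/2$ and $|\Theta-\Psi|\le\Psi/2$, one step of (3.3) satisfies

$$|z^+|\le|z|/(1+b\Psi/2),\qquad|\Theta^+-\Theta|\le4\Psi|z|^2.$$

Thus, for a large fixed $i$, the orbits of all complex points near $(z_i,\Theta_i)$ stay in this region and converge uniformly. The convergence is therefore uniform on a complex neighbourhood of $(z_0,\Theta_0)$, and the derivatives converge by Weierstrass's theorem.

Finally, $1/(2+2z^2)<\Psi(z,1/2)<1/2$ for all $z>0$. Hence $\Psi(\cdot,1/2)$ is not constant. ∎

Fix such a $z_*$ and put

$$\kappa=2-2\Psi(z_*,1/2)\in(1,2),\qquad I=[\,1/(4+4z_*^2),\ \Psi(1,1)\,]\subset(0,1).$$

Both $1/2$ and $\Psi(z_*,1/2)$ are interior points of $I$.

We now describe stage $j$. It begins at an iterate $P_0=(\bar x,\bar p,\bar U)$ on a plateau, at which

$$Y=\bar Y\in I,\qquad j^{-2}\le q:=\bar p^2\bar U\le(1+b)^2j^{-2}.\tag{3.4}$$

Assume that $\mu:=1/(\bar p\bar U)=(q\bar U)^{-1/2}$ is small. In the scaled variables $\hat x=(x-\bar x)/q$, $\hat p=p/\bar p$, $\hat U=U/\bar U$ and $\hat G=\bar UG$, we have $Y=1-\hat U\hat G$, and (3.1) reads

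$$\begin{aligned}\hat x^+&=\hat x-(\hat p^2+\mu^2\hat G^2)\hat U,\qquad\hat p^+=\hat p+b(\hat p^2+\mu^2\hat G^2)Y/\hat p,\\ \hat U^+&=\hat U+\mu^2\frac{(1-\hat U\hat G^+-\hat p^+Y/\hat p)\,\hat G^+}{(\hat p^+)^2+\mu^2(\hat G^+)^2}.\end{aligned}\tag{3.5}$$

Let $m=1+b\bar Y$ and $c=2bm^2$. We prescribe $\hat G$ and $\hat G'=d\hat G/d\hat x$ at $P_0$ and at the next five iterates.

| | $P_0$ | $P_1$ | $P_2$ | $P_3$ | $P_4$ | $P_5$ |
|---|---|---|---|---|---|---|
| $\hat G$ | $1-\bar Y$ | $1$ | $1$ | $1$ | $\hat G_4$ | $1/2$ |
| $\hat G'$ | $0$ | $1/c$ | $-3/c$ | $1/c$ | $\gamma$ | $0$ |

The number $\gamma\in[-(2+b)/(3bc),\,0]$ is chosen in Lemma 3.2. It does not affect these iterates.

For bounded $\hat G_4$, (3.5) gives $\hat p=m+O(\mu^2)$ and $\hat U=1+O(\mu^2)$ at $P_1,\dots,P_4$. The variable $\hat x$ decreases by $1+O(\mu^2)$ in the first step and by $m^2+O(\mu^2)$ in each of the next four.

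At $\mu=0$ we have $\hat p_5=m(1+b-b\hat G_4)$. The implicit function theorem therefore provides $\hat G_4=1+1/b+O(\mu)$ such that $\hat p_5=\mu/(2z_*)$. By (3.2), the values of $z$ and $\Theta$ after the fifth step are

$$z=\frac{\mu}{2\hat p_5},\qquad\Theta=1-\frac{\hat U_4}{2}+\frac{\mu z\,(1-\hat U_4\hat G_4)}{2\hat p_4}.\tag{3.6}$$

So $(z,\Theta)=(z_*,1/2+O(\mu))$ at $P_5$.

We interpolate the table by a positive $C^\infty$ function $\hat G(\hat x)$ with three properties:

- It is constant within distance $1/4$ of $\hat x_0$ and of $\hat x_5$.
- Its mean over $[\hat x_{i+1},\hat x_i]$ is at least $\hat G(\hat x_i)$ for $0\le i\le4$.
- Each derivative has a bound that depends only on its order and on $b$.

This is possible because the gaps and the prescribed values lie between positive constants and the prescribed slopes are bounded. A bump in the middle of each gap secures the second property.

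From $P_5$ on we use the plateau $\hat G=1/2$. We end the stage after $N$ further steps, as soon as $p^2U\ge(j+1)^{-2}$. Let $Y_N$ denote the final value of $Y$.

On this plateau $U=2\bar U(1-Y)$ decreases and stays comparable with $\bar U$. Each step multiplies $p$ by a factor in $[1+b\min I,\,1+b]$. At $P_5$ the quantity $p^2U$ is comparable with $\mu^2q$. Lemma 3.1 now gives the following facts for small $\mu$:

- $N$ lies between two positive multiples of $\log(1/\mu)$.
- The whole stage decreases $x$ by $O(q)$.
- The last iterate satisfies (3.4) for stage $j+1$.
- The ratio $\bar U_{j+1}/\bar U_j=2(1-Y_N)$ tends to $\kappa$ as $\mu\to0$, and $\mu_{j+1}/\mu_j$ lies between positive constants.

Let $v\in R^3$ be a perturbation of $(\hat x,\hat p,\hat U)$ at $P_0$. Let $\Phi(v)$ be the resulting perturbation after $N+5$ unit steps, in the scaled variables of stage $j+1$.

**Lemma 3.2** *For small $\mu$, one can choose $\gamma$ so that the first two columns of $D\Phi(0)$ are $O(\mu N)$ and the third column is $(O(N),O(N),0)^T$.*

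*Proof* We write $\delta$ for the first variation caused by $v$. The derivative of the first four steps differs by $O(\mu^2)$ from its value at $\mu=0$.

At $\mu=0$ we have $\delta\hat U=v_3$ throughout these steps. Put $\xi=\delta\hat x$ and $\chi=\delta(\hat p^2\hat U)$. The steps from $P_1$, $P_2$ and $P_3$ act by

$$\xi^+=\xi-\chi,\qquad\chi^+=\chi-c\hat G'\xi-cv_3.$$

If $s$ is the value of $\xi-\chi$ at $P_1$, the successive values of $(\xi,\chi)$ are

$$(s,\,-s-cv_3),\qquad(2s+cv_3,\,2s-2cv_3),\qquad(3cv_3,\,-4cv_3).$$

Hence, for $\mu>0$, the variations at $P_4$ are

$$\delta\hat x=3cv_3+O(\mu^2\|v\|),\quad\delta\hat U=v_3+O(\mu^2\|v\|),\quad\delta\hat p=O(|v_3|+\mu^2\|v\|).$$

At $P_4$, the partial derivatives of $\hat p^+$ with respect to $\hat p$, $\hat U$ and $\hat G$ are $0$, $-m(1+b)$ and $-bm$, up to errors $O(\mu)$. Therefore

$$\delta\hat p_5=-m(1+b+3bc\gamma)v_3+O(\mu|v_3|+\mu^2\|v\|).$$

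By (3.5) and (3.6), the variations at $P_5$ satisfy

$$\delta z=-\frac{2z_*^2}{\mu}\,\delta\hat p_5,\qquad|\delta\Theta|+|\delta\hat x|=O(|v_3|+\mu^2\|v\|).\tag{3.7}$$

Take $v=(0,0,1)^T$ and regard $Y_N$ as a function of $(z,\Theta)$ at $P_5$. Then

$$\mu\,\delta Y_N=2z_*^2m(1+b+3bc\gamma)\,\partial_zY_N+O(\mu).$$

By Lemma 3.1, $\partial_zY_N\to\partial_z\Psi(z_*,1/2)\ne0$ as $\mu\to0$. The factor $1+b+3bc\gamma$ runs from $-1$ to $1+b$, so some $\gamma$ gives $\delta Y_N=0$. For this $\gamma$ the $(3,3)$ entry of $D\Phi(0)$ vanishes, and $\delta z=-(\partial_\Theta Y_N/\partial_zY_N)\,\delta\Theta=O(1)$.

Thus the quantity $E=|\delta z|+|\delta\Theta|+|\delta\hat x|$ at $P_5$ is $O(1)$ for the third column. By (3.7) it is $O(\mu)$ for the first two columns.

On the plateau, Lemma 3.1 shows that the variations of $\Theta$, $Y$ and $\log U$ are $O(E)$. By (3.2), the variation of $\log p$ is $O(NE)$. The decrements $(G^2+p^2)U$ of $x$ have sum $O(q)$, and each has relative variation $O(NE)$. So all three final scaled variations are $O(NE)$. ∎

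**Lemma 3.3** *There is a constant $C$ such that the following holds for small $\mu$ and $\|v\|_\infty\le\mu^C$. Throughout the stage, (2.1) holds strictly for $\alpha=1$, and $\hat x,\hat p=O(1)$. Moreover,*

$$\|\Phi(v)-D\Phi(0)v\|_\infty\le\mu^{-C}\|v\|_\infty^2.$$

*Proof* Each of the first four steps has first and second derivatives $O(1)$ on a ball of fixed radius about the unperturbed iterate. The same is true of each plateau step in the coordinates $(\hat x,\log\hat p,Y)$, because $\hat p$ and $z$ are bounded there. It is also true of the final change of variables.

On the ball of radius $\mu^2$ about $P_4$ we have $\hat p^+\ge\mu/(4z_*)$. So the fifth step, followed by the change to plateau coordinates, has first and second derivatives bounded by a fixed power of $1/\mu$.

There are $O(\log(1/\mu))$ steps. The chain rule therefore gives the stated estimate for a sufficiently large $C$, and it keeps all intermediate perturbations below $\mu^2$.

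On a plateau $f$ is concave, so $f^+-f\le-\|g\|^2$. The same inequality holds for the first five unperturbed steps, by concavity in $y$ and the condition on the means of $\hat G$. In these five steps

$$\frac{f}{\bar p^2}=\int\hat G\,d\hat x-\frac{\hat p^2}{2b}+\text{const},\qquad\frac{\|g\|^2}{\bar p^2}=\hat p^2+\mu^2\hat G^2\ge\frac12.$$

Hence the perturbed steps satisfy $(f^+-f)/\|g\|^2\le-1+O(\mu^2)<-\delta_1$. ∎

We can now join the stages.

**Theorem 3.4** *Let $\delta_1,\rho\in(0,1)$, $\delta_2=0$ and $b>0$. There is an even coercive function $F\in C^\infty(R)$ with $F'>0$ on $(0,\infty)$, $F''(0)=0$ and $|F''|\le b$, such that the origin traps Algorithm 1 for*

$$f(x,y)=F(x)+h_b(y).$$

*The function $f$ is coercive, its gradient has Lipschitz constant $b$, and the origin is an isolated stationary point with Hessian $\operatorname{diag}(0,-b)$.*

*Proof* Take a large integer $J$. Start on the plateau $G=2^{-J}$, extended to $+\infty$, at a point with $p=G$. Since $d_0=-g_0$, we have $z=\Theta=1$ and $Y=1/2$. Continue until $p^2U\ge J^{-2}$. Then (3.4) holds for $j=J$, and

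$$(1-\Psi(1,1))\,2^J\le\bar U_J\le2^J.$$

Now perform the stages $J,J+1,\dots$. Fix $\kappa_1\in(1,\kappa)$. If $J$ is large, induction gives $\bar U_j\ge\kappa_1^j$ and $\mu_j\le j\kappa_1^{-j/2}$, so every stage is well defined. Also $\bar p_j^2=q_j/\bar U_j$ is small and tends to zero.

The total decrease of $x$ is finite, because $\sum q_j<\infty$. We place the limit at $x=0$. On the interval used by stage $j$,

$$|F^{(l+1)}|\le C_l\,\bar U_j^{-1}q_j^{-l}\le C_l\,j^{2l}\kappa_1^{-j}\qquad(l\ge0).$$

So all derivatives of $F$ tend to zero as $x\downarrow0$, and the even extension of $F$ is $C^\infty$. For large $J$ we have $|F''|\le b$. The run just constructed has property 1 of Definition 2.1.

For property 2, use the norms $|v|_j=\max\{|v_1|,|v_2|,\mu_j^{-1/2}|v_3|\}$. If $|v|_j\le\mu_j^{C+2}$, Lemmas 3.2 and 3.3 give

$$|\Phi(v)|_{j+1}=O\big(\mu_j^{1/2}\log(1/\mu_j)\big)\,|v|_j\le\mu_{j+1}^{C+2}$$

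for large $J$, since $\mu_{j+1}/\mu_j$ is bounded below. Thus a run that enters one of these balls enters all later ones and takes only unit steps. During stage $j$ its distance from the origin is at most $\bar x_j+O(q_j+\bar p_j)$, which tends to zero. ∎

The sign of $\theta_k$ is essential in this example. Consider any method with $d_0=-g_0$, positive step lengths, and $d_k=-\theta_kg_k+\beta_kd_{k-1}$ where $\theta_k,\beta_k\ge0$. By induction, $|y_k|$ is nondecreasing as long as $|y_k|\le1$. Such a method cannot converge to the origin within this strip unless $y_0=0$. This applies to steepest descent, the heavy-ball method, the FR method, and the MFR method with a Wolfe line search.

## 4 Trapping with the Armijo-type line search

In Sect. 3 the ratio $\|d_k\|/\|g_k\|$ is unbounded, and any $\delta_2>0$ would eventually reject the unit step. We now keep this ratio bounded. The contraction will come from small changes of the Hessian at the iterates.

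Let $A$ be symmetric and $\varepsilon>0$. An *$\varepsilon$-loop* consists of nonzero vectors $g_0,\dots,g_N$, a vector $u_{-1}$ and symmetric matrices $H_0,\dots,H_{N-1}$. With $u_k$ and $d_k=\|g_k\|^2u_k$ given by (2.2), we require $d_0=-g_0$ and

$$\|g_{k+1}-g_k-Ad_k\|\le\varepsilon\|d_k\|,\qquad\|H_k-A\|\le\varepsilon,$$

$$(g_N,u_{N-1})=(\sigma Qg_0,\ \sigma^{-1}Qu_{-1}).$$

Here $0<\sigma<1$, and $Q$ is an orthogonal matrix that commutes with $A$.

The Jacobian $D_k$ of a unit step with respect to the state depends only on the gradient $g_k$, the Hessian $H_k$ and $u_{k-1}$. We call the loop *stable* if

$$R=\operatorname{diag}(\sigma Q,\sigma^{-1}Q)^{-1}D_{N-1}\cdots D_0$$

has spectral radius less than one.

We use two settings.

**(I)** $\delta_1+\delta_2<1$ and $A=\operatorname{diag}(0,-b)$. Each $g_k$ is a positive multiple of $e_1$, $d_k=-g_k$, and $Q$ is the identity.

**(II)** $\delta_1+\delta_2\le1/25$ and $A=\operatorname{diag}(\frac32,\frac32,\frac{11}6,-b)$ with $b=\frac16$. All $g_k$ and $d_k$ lie in the span of $e_1,e_2$, with $\|d_k\|^2\le\frac54\|g_k\|^2$ and $\|g_{k+1}\|\le0.91\|g_k\|$.

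Let $f_A$ be $\frac12x^TAx$ with its last term replaced by $h_b(x^{(n)})$, where $x^{(i)}$ denotes the $i$th coordinate. In setting (I), add a smooth coercive function of $x^{(1)}$ that vanishes on $[-1,1]$ and has second derivative in $[0,b]$. Then $f_A$ is coercive and $\|\nabla^2f_A\|\le\|A\|$.

**Lemma 4.1** *In setting (I) or (II), suppose that stable $\varepsilon$-loops with the same pair $(g_0,u_{-1})$ exist for all $\varepsilon>0$. Then for every $\nu>0$ there is $f\in C^2$, equal to $f_A$ outside the unit ball, such that*

$$\|\nabla^2f-\nabla^2f_A\|\le\nu,\qquad g(0)=0,\qquad\nabla^2f(0)=A,$$

*and the origin traps Algorithm 1.*

*Proof* We may assume that $\nu\le1/100$ and $\nu<1-\delta_1-\delta_2$. In both settings the vectors of a loop then satisfy

$$\tfrac12d^TAd+(\delta_2+\nu/2)\|d\|^2<(1-\delta_1)\|g\|^2.\tag{4.1}$$

Choose $\varepsilon_j\downarrow0$ with $\varepsilon_1$ small, and a stable $\varepsilon_j$-loop for each $j\ge1$. The recursion is invariant under $(g,u,H)\mapsto(\sigma Qg,\sigma^{-1}Qu,QHQ^T)$. We can therefore join $n_1$ transformed copies of the first loop, then $n_2$ copies of the second, and so on. We shall construct points with $x_{k+1}=x_k+d_k$ and a function with

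$$g(x)=g_k+H_k(x-x_k)\quad\text{on }B_k=\{x:\|x-x_k\|\le\|g_k\|/100\}.\tag{4.2}$$

Under (4.2), one passage through loop $j$ acts on rescaled perturbations of the state by a smooth map $\Pi_j$. This map depends only on the loop. It fixes zero, and its derivative there is the matrix $R$ of the loop. Hence $\Pi_j$ is a contraction of a small ball $\mathcal N_j$ about zero in a suitable norm. Shrink $\mathcal N_j$ so that, during a passage, the perturbed iterates stay in the balls $B_k$ and satisfy (4.1).

Choose $n_j$ so large that $\Pi_j^{n_j}(\mathcal N_j)\subset\mathcal N_{j+1}$. Require also that indefinite repetition of loop $j+1$, from the scale then reached, would have total length at most $2^{-j}\varepsilon_1$. Scale the initial pair so that the latter condition holds for $j=0$ too. Then $\sum\|d_k\|\le2\varepsilon_1$ and $g_k\to0$. Define $x_k=-\sum_{i\ge k}d_i$, and let $\varepsilon(k)$ be the tolerance of the loop that contains step $k$.

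Let $\chi$ be a smooth function that equals 1 on the unit ball and vanishes outside the ball of radius 2. Let $2B_k$ be the ball concentric with $B_k$ and of twice the radius.

In setting (I), write $g_k=G_ke_1$. Then $x_k^{(1)}-x_{k+1}^{(1)}=G_k$ and $|G_{k+1}-G_k|\le\varepsilon(k)G_k$. Define $F$ by $F=0$ on $(-\infty,0]$, by $F'=G_k$ within $G_k/50$ of $x_k^{(1)}$, and by $F'=G_0$ to the right of $x_0^{(1)}$. Use smooth monotone transitions of $F'$ with $F''=O(\varepsilon(k))$. Then $F\in C^2$, and its $C^2$ norm on $[-1,1]$ is $O(\varepsilon_1)$. Put $f_0=f_A+\chi(2x)F(x^{(1)})$ and $\Delta_k=0$.

In setting (II), put $f_0=f_A$ and

$$\Delta_k=g_k-Ax_k=-\sum_{i\ge k}(g_{i+1}-g_i-Ad_i).$$

The geometric decay of $\|g_i\|$ gives $\|\Delta_k\|=O(\varepsilon(k))\|g_k\|$. Hence $\|x_k\|=(2/3+O(\varepsilon_1))\|g_k\|$, and $\|x_k-x_i\|\ge0.05\|g_k\|$ for $i>k$.

In both settings the balls $2B_k$ are disjoint and omit the origin. Moreover $\nabla^2f_0=A$ on them, and $\nabla f_0(x_k)=g_k-\Delta_k$. Set

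$$f=f_0+\sum_k\chi\Big(\frac{100(x-x_k)}{\|g_k\|}\Big)\Big[\Delta_k^T(x-x_k)+\tfrac12(x-x_k)^T(H_k-A)(x-x_k)\Big].$$

The $k$th term has $C^2$ norm $O(\varepsilon(k))$ and the supports are disjoint, so the series converges in $C^2$. For small $\varepsilon_1$, the function $f$ satisfies (4.2) and the conditions displayed in the lemma.

By Taylor's theorem, (4.1) implies that (2.1) holds strictly for $\alpha=1$. So the run from $x_0$ follows the loops. A run whose rescaled perturbation enters some $\mathcal N_j$ takes unit steps and lies in $B_k$ at every later iteration $k$. These balls shrink to the origin. ∎

To construct loops we linearize (2.2). Call a state *aligned* if $g_k=G_ke_1$ and $u_{k-1}=-e_1/G_{k-1}$ for nonzero real numbers $G_k,G_{k-1}$. With $r_k=G_k/G_{k-1}$ we then have $d_k=-g_k$ and $\theta_k=1-r_k$. Differentiating $g^Td=-\|g\|^2$ gives $\delta d_k^{(1)}=-(H_k\delta x_k)^{(1)}$. For $i\ge2$, (2.2) gives

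$$\delta u_k^{(i)}=\delta u_{k-1}^{(i)}-\frac{\theta_k}{\|g_k\|^2}(H_k\delta x_k)^{(i)},\qquad\delta x_{k+1}^{(i)}=\delta x_k^{(i)}+\|g_k\|^2\delta u_k^{(i)}.\tag{4.3}$$

Formula (4.3) holds at any state at which the $i$th components of $g_k$ and $u_{k-1}$ vanish. If $H_k$ does not couple a group of such coordinates to the others, the step on this group is a product of two shears and has determinant one.

At an aligned state the direction $\delta u_{k-1}^{(1)}$ lies in the kernel of $D_k$. It contributes only an eigenvalue zero, and we factor it out.

Write $\delta x_k=G_k\zeta_k$ with $\zeta_k=(\xi_k,w_k^{(2)},\dots,w_k^{(n)})$. By (4.3), the pair $(w_k^{(i)},w_{k-1}^{(i)})$ can replace $(\delta x_k^{(i)},\delta u_{k-1}^{(i)})$ as coordinates. This change of coordinates has determinant $-1/r_k$. If $r_k=r_{k+1}=r$ and $H_k=\operatorname{diag}(1-r,a_2,\dots,a_n)+E_k$, then

$$\begin{aligned}\xi_{k+1}&=\xi_k-\frac1r(E_k\zeta_k)^{(1)},\\ w_{k+1}^{(i)}+w_{k-1}^{(i)}&=t_iw_k^{(i)}-\frac{1-r}{r}(E_k\zeta_k)^{(i)},\qquad t_i=\frac{1+r^2-(1-r)a_i}{r}.\end{aligned}\tag{4.4}$$

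Let $S(t)=\begin{pmatrix}t&-1\\1&0\end{pmatrix}$.

**Lemma 4.2**

(a) *For every nonempty open interval $T\subset(-2,2)$ there is $M\ge1$ such that, for every real $2\times2$ matrix $K$, some $t\in T$ satisfies $\operatorname{tr}(KS(t)^M)=0$.*

(b) *Suppose that $t_i/(1-r)<0$ in (4.4). There are three steps, with arbitrarily small $E_k$ involving only coordinates 1 and $i$, whose combined action on $(\xi_k,w_k^{(i)},w_{k-1}^{(i)})$ fixes $(1,0,0)$ and has determinant in $(0,1)$.*

*Proof* (a) If $t=2\cos(l\pi/M)$ with $0<l<M$, then $S(t)^M$ is $(-1)^l$ times the identity. For large $M$, the interval $T$ contains two consecutive values of this form. The intermediate value theorem gives the claim.

(b) Put $\lambda=(1-r)/r$ and take $\omega\ne0$ small. In the three steps let $E_{1i}=E_{i1}$ take the values $-\omega/\lambda$, $t_i\omega/\lambda$ and $-\omega/\lambda$. Let $E_{11}$ take the values $0$, $-t_i\omega^2/\lambda$ and $0$. Then (4.4) gives

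$$(1,0,0)\mapsto(1,\omega,0)\mapsto(1,0,\omega)\mapsto(1,0,0).$$

Each step has determinant $1-E_{11}/r$. The product is $1+t_i\omega^2/(1-r)\in(0,1)$. ∎

A real $2\times2$ matrix with trace zero and determinant in $(0,1)$ has spectral radius less than one. We shall use part (b) to reduce the determinant and part (a) to remove the trace.

**Theorem 4.3** *Let $\delta_1,\rho\in(0,1)$, $\delta_2\ge0$ and $\delta_1+\delta_2<1$, and let $0<b<L$. There is a coercive $f\in C^2(R^2)$ with $\|\nabla^2f\|\le L$, $g(0)=0$ and $\nabla^2f(0)=\operatorname{diag}(0,-b)$, such that the origin traps Algorithm 1.*

*Proof* We construct stable loops in setting (I) with $(g_0,u_{-1})=(e_1,-e_1)$. Let $s>0$ be small. For $r=1+s$ and $a_2=-b$ we have

$$t_2=2-\frac{s(b-s)}{1+s}\in(0,2).$$

Let $T\subset(0,2)$ be an open interval of values that $t_2$ takes when $|a_2+b|<s$. Let $M$ be given by Lemma 4.2(a).

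Take $r_1=\dots=r_{M+4}=1+s$. Next take $r_k=1-s$ until $G_k<1$, and finish with $r_N=1$. The end condition of a loop then holds with $\sigma=G_N$. Put $H_k=\operatorname{diag}(1-r_{k+1},-b)$, which leaves $\xi$ unchanged, with three exceptions:

- In steps $1,\dots,M$, change the $(2,2)$ entry so that $t_2$ equals a parameter $t\in T$.
- In steps $M+1,M+2,M+3$, use Lemma 4.2(b) with $i=2$ and $\|E_k\|\le s$. It applies because $\theta_k=1-r<0$.
- In step $N-1$, let the $(1,1)$ entry be $s$. This multiplies $\xi$ by $1-s$.

This is a $2s$-loop. Its matrix $R$ is block triangular, with diagonal blocks $1-s$ and $W=K_1S(t)^MK_2$. Here $K_1$ and $K_2$ do not depend on $t$, and $0<\det W<1$.

By Lemma 4.2(a) we can make $\operatorname{tr}W=0$, and the loop is then stable. Lemma 4.1 with $\nu=L-b$ gives the result. ∎

In the last example $\theta_k$ stays positive. The direction of negative curvature is stabilized by exchanging its perturbations with those of another direction.

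**Theorem 4.4** *Let $\delta_1,\rho\in(0,1)$, $\delta_2\ge0$ and $\delta_1+\delta_2\le1/25$. There is a coercive $f\in C^2(R^4)$ with $\|\nabla^2f\|\le1.85$, $g(0)=0$ and*

$$\nabla^2f(0)=\operatorname{diag}\big(\tfrac32,\tfrac32,\tfrac{11}6,-\tfrac16\big),$$

*such that the origin traps Algorithm 1.*

*Proof* Given a small $\varepsilon>0$, we construct a stable $\varepsilon$-loop in setting (II) with $(g_0,u_{-1})=(e_1,e_1/2)$. It has four parts. The first three are aligned with $r=-1/2$, so that $g_{k+1}=g_k+Ad_k$ exactly. There (4.4) becomes

$$\xi_{k+1}=\xi_k+2(E_k\zeta_k)^{(1)},\qquad w_{k+1}^{(i)}+w_{k-1}^{(i)}=t_iw_k^{(i)}+3(E_k\zeta_k)^{(i)},$$

with $(t_2,t_3,t_4)=(2,3,-3)$. Entries of $E_k=H_k-A$ that are not mentioned are zero.

*Part 1.* Apply Lemma 4.2(b) to the fourth coordinate.

*Part 2.* Use the entries $E_{33}=-E_{44}$ and $E_{34}=E_{43}$. The complex variable $Z_k=w_k^{(3)}+\mathrm i(-1)^kw_k^{(4)}$ satisfies

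$$Z_{k+1}+Z_{k-1}=\big(3+3E_{33}-3\mathrm i(-1)^kE_{34}\big)Z_k.$$

So each step can act as $S(t)$ for any complex $t$ near 3. The identity

$$S(t'')S(t')S(t)=\begin{pmatrix}tt't''-t-t''&1-t't''\\tt'-1&-t'\end{pmatrix}$$

shows that three steps can realize every complex matrix of determinant one near $S(3)^3$.

Write $S(3)^3=P\operatorname{diag}(\Lambda,\Lambda^{-1})P^{-1}$ with $P$ and $\Lambda$ real. For a large integer $l$, realize the matrix obtained by replacing $\Lambda$ with $\Lambda e^{\mathrm i\pi/(2l)}$, and repeat it $l$ times. The product is $\mathrm iP\operatorname{diag}(\Lambda^l,-\Lambda^{-l})P^{-1}$, which is purely imaginary. Hence this part exchanges the plane of perturbations in coordinate 3 with the plane of perturbations in coordinate 4.

*Part 3.* Take $M'$ steps with $E_{11}=E_{22}=-s$ and $E_{12}=E_{21}=c$, where $s>0$ is small. Put $a=1-2s$ and $a'=2-3s$. On $(\xi_k,w_k^{(2)},w_{k-1}^{(2)})$, one step is a matrix $B$ with characteristic polynomial

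$$(\lambda-a)(\lambda^2-a'\lambda+1)-6c^2\lambda.$$

For small $c\ne0$ this polynomial has two nonreal roots and a real root $\lambda_0\in(0,1)$ near $a$. Since $\lambda_0^2-a'\lambda_0+1>0$, we have $\lambda_0>a$. The product of the roots is $a$, so the nonreal roots have squared modulus $a/\lambda_0<1$. Thus $B^{M'}\to0$ as $M'\to\infty$.

*Part 4.* Identify the span of $e_1,e_2$ with the complex plane. Choose numbers $\tau_k\in[0,1/2]$ with $|\tau_{k+1}-\tau_k|\le\varepsilon$. They start at 0, equal $1/2$ at $M+2$ consecutive indices, and equal 0 at the last two indices. Define

$$\theta_{k+1}=\tfrac32(1+\tau_k^2),\qquad g_{k+1}=\frac{1-\theta_{k+1}-\mathrm i\tau_{k+1}}{1-\mathrm i\tau_k}\,g_k.$$

We claim that $d_k=-(1+\mathrm i\tau_k)g_k$, or equivalently $u_k\bar g_k=-(1+\mathrm i\tau_k)$. This holds at the start of the part. If it holds at $k$, then $u_k\bar g_{k+1}=\theta_{k+1}-1-\mathrm i\tau_{k+1}$. So $\theta_{k+1}$ agrees with (2.2), and (2.2) gives the claim at $k+1$. Moreover,

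$$g_{k+1}-g_k-\tfrac32d_k=-\mathrm i\,\frac{\tau_{k+1}-\tau_k}{1-\mathrm i\tau_k}\,g_k,\qquad\frac{|g_k+\frac32d_k|^2}{|g_k|^2}=\frac{1+9\tau_k^2}{4}\le\frac{13}{16}.$$

The requirements of an $\varepsilon$-loop and of setting (II) follow. The matrix $Q$ is a rotation of the first two coordinates.

In $M$ steps of this part we have $\tau_{k-1}=\tau_k=\tau_{k+1}=1/2$. There $\theta_k=15/8$, and successive gradient norms have ratio $\sqrt{13}/4$. By (4.3), each of these steps acts on consecutive values of $\delta x_k^{(3)}/\|g_k\|$ as $S(t)$, where

$$t=\frac4{\sqrt{13}}\Big(\frac{29}{16}-\frac{15}8\Big(\frac{11}6+E_{33}\Big)\Big).$$

For $E_{33}=0$ this gives $t=-\sqrt{13}/2\in(-2,2)$. We use one common value of $E_{33}$ in these steps, with $|E_{33}|\le\varepsilon$. Then $t$ can be chosen freely in an open interval $T\subset(-2,2)$. Fix $M$ by Lemma 4.2(a).

It remains to choose $M'$ and $t$. Each of the four parts, taken as a whole, preserves the subspace $X$ of perturbations in the first two coordinates. On $X$ the matrix $R$ has the form $KB^{M'}K'$, where $K$ and $K'$ do not depend on $M'$ or $t$. Fix $M'$ so that this restriction has norm less than one.

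On the quotient by $X$, Parts 1, 3 and 4 preserve the two planes belonging to coordinates 3 and 4, while Part 2 exchanges them. So $R$ induces a matrix

$$\begin{pmatrix}0&W_1\\W_2&0\end{pmatrix}.$$

Only Part 1 changes the determinant, so $0<\det(W_1W_2)<1$. The factor $S(t)^M$ occurs exactly once in $W_1W_2$. Choose $t$ with $\operatorname{tr}(W_1W_2)=0$. The square of the induced matrix is $\operatorname{diag}(W_1W_2,W_2W_1)$, which then has spectral radius less than one.

The loop is therefore stable. Lemma 4.1 with $\nu=1/100$ completes the proof. ∎

We finish by comparing with steepest descent. Theorem 2 of [10] states that if a $C^1$ map has an everywhere invertible Jacobian, then only a null set of points converges to fixed points at which the Jacobian has an eigenvalue of modulus greater than one.

In Theorems 3.4 and 4.3, take the Lipschitz constant below $\min\{1,2(1-\delta_1-\delta_2)\}$. For these functions, and for the function of Theorem 4.4, the test (2.1) accepts the unit step along $-g$ everywhere. No Hessian has the eigenvalue 1. In Theorem 4.4 this is because all Hessian eigenvalues lie within $1/100$ of $\{3/2,11/6\}\cup[-1/6,1/6]$. So on all three functions, steepest descent with the same line search avoids the saddle point from almost every start, whereas the MFR method is trapped.

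Two questions remain open. We do not know whether Theorem 4.3 holds with a Lipschitz continuous Hessian when $\delta_2>0$, or whether a nondegenerate saddle point can trap the method when $L$ is arbitrarily small.
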